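# Optimal Sketching Algorithms for Every Singular Value Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a matrix with a given singular value spectrum can be approximated from a linear sketch of a given size. The lower bounds cover every linear sketching map and every reconstruction rule, including those that are told the spectrum to within a small relative error. For tall matrices the answer is sharp. On every spectrum, a Gaussian test matrix with $k+2$ columns is asymptotically at least as accurate as any sketch that holds $k$ columns' worth of numbers, and the $2$ cannot be replaced by $1$. For matrices of any shape, we find the optimal excess error of a fixed-rank approximation, up to constant factors in the error and the sketch size. One algorithm, which needs no tuning, attains it for all spectra and all target ranks.

## 1. Motivation

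A single-pass algorithm for low-rank approximation compresses its input into a short list of linear measurements and then works from that list alone. We ask how much accuracy such a list can deliver for a matrix with given singular values, and which algorithm delivers it.

### 1.1. Sketching Methods

Let $A\in\mathbb R^{m\times n}$ with $m\ge n$, and write $\tau_{j+1}^2(A)=\sum_{i>j}\sigma_i^2(A)$. A *sketching method of size $d$* consists of a random linear map $\mathcal L:\mathbb R^{m\times n}\to\mathbb R^d$, independent of $A$, and a rule that turns $(\mathcal L,\mathcal L(A))$ into an approximation $\hat A$. The rule may be randomized, nonlinear, and arbitrarily expensive.

The standard example is the method of Tropp, Yurtsever, Udell & Cevher [TYUC17]. It draws standard normal matrices $\Omega\in\mathbb R^{n\times k}$ and $\Psi\in\mathbb R^{\ell\times m}$, stores $A\Omega$ and $\Psi A$, and returns
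$$
\hat A=Q(\Psi Q)^\dagger\Psi A,\qquad Q=\operatorname{orth}(A\Omega).\tag{1.1}
$$
Its size is $km+\ell n$, and [TYUC17, Thm. 4.3] gives
$$
\mathbb E\|A-\hat A\|_{\rm F}^2\le\Big(1+\frac{k}{\ell-k-1}\Big)\min_{j<k-1}\frac{k-1}{k-1-j}\,\tau_{j+1}^2(A).\tag{1.2}
$$

### 1.2. Which Sketch Is Best?

The experiments in [TYUC17] show that the best method depends on the spectrum. A truncation of (1.1) wins when the singular values decay quickly, and the method of Boutsidis et al. [BWZ16] wins when they do not. That paper closes by calling for a method that dominates both. Behind this request lies a larger question: what could *any* method achieve on a given spectrum?

To pose the question, fix a spectrum $\sigma=(\sigma_1\ge\dots\ge\sigma_n\ge0)$ and a tolerance $\kappa\in(0,1)$. Define the *cell*
$$
\mathcal C(\sigma,\kappa)=\{A\in\mathbb R^{m\times n}:\ |\sigma_j(A)-\sigma_j|\le\kappa\sigma_j\text{ for all }j\}.
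$$
For a matrix $B$ of rank at most $r$, define the *excess error* $X_A(B)=\|A-B\|_{\rm F}^2-\tau_{r+1}^2(A)\ge 0$. The benchmarks are
$$
\mathrm{OPT}(\sigma,\kappa,d)=\inf\sup_{A\in\mathcal C(\sigma,\kappa)}\mathbb E\|A-\hat A\|_{\rm F}^2,\qquad
\mathrm{OPT}_r(\sigma,\kappa,d)=\inf\sup_{A\in\mathcal C(\sigma,\kappa)}\mathbb E X_A(\hat A).
$$
The infima range over all sketching methods of size at most $d$. In the second, the output must have rank at most $r$. The methods may be designed for $\sigma$, $\kappa$, and $r$.

### 1.3. Overview of Results

Let $\rho$ be the number of nonzero entries of $\sigma$. For real $k\in(0,\rho)$, define the *ridge parameter* $\lambda(k)=\lambda_\sigma(k)>0$ by
$$
\sum_j\frac{\sigma_j^2}{\sigma_j^2+\lambda(k)}=k,\qquad\text{and set}\qquad
\mathcal E_r(k)=\sum_{j\le r}\frac{\sigma_j^2\lambda(k)}{\sigma_j^2+\lambda(k)},\qquad \mathcal E(k)=\mathcal E_n(k)=k\lambda(k).
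$$
For $k\ge\rho$, all three quantities are zero. They decrease in $k$, increase in each $\sigma_j$, and scale like $\sigma^2$.

The first result is that $\mathcal E$ describes the optimal tradeoff between storage and error for tall matrices. Let $Q$ come from a Gaussian test matrix with $k+2$ columns, and let $A$ have spectrum $\sigma$. As $m/n\to\infty$, uniformly in $\sigma$ and $k$,
$$
\mathbb E\|A-QQ^*A\|_{\rm F}^2\ \le\ \mathcal E(k+1)\ \le\ (1+o(1))\cdot\mathrm{OPT}(\sigma,\kappa,km).\tag{1.3}
$$
See Theorems 3.1 and 4.1. For very tall matrices, it follows that no method can save more than two columns over (1.1) on any spectrum (Corollary 4.2). A sketch built from anticommuting matrices shows that two is the best whole number (Proposition 4.3).

The second result concerns fixed-rank approximation, for matrices of any shape. The optimal excess error is $\mathcal E_r$ plus an explicit term that accounts for singular values clustered around $\sigma_r$, up to constant factors in error and size (Theorems 5.1 and 5.2). A single algorithm attains this bound for every spectrum and every rank (Corollary 5.3). In this sense it dominates the two methods above, and every other linear sketching method as well.

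### 1.4. Limitations

The lower bounds hold over a cell, not for one exact spectrum. In (1.3), the cell may shrink as $m/n$ grows. For fixed-rank approximation some tolerance is unavoidable: if $A$ is known to be orthogonal, one column gives an optimal rank-one approximation.

The sharp constants require a tall matrix. For square matrices, the results lose constant factors, although Proposition 3.2 recovers the exact exponent under geometric decay. The constants in Section 5 are large. We count only the size of the sketch, and Algorithm 1 uses a dense Gaussian map that would be expensive to store. We work over the reals in exact arithmetic, and we report no experiments.

### 1.5. Overview of Related Work

**1.5.1. Lower Bounds.** Clarkson & Woodruff [CW09] show that a $(1+\varepsilon)$-optimal rank-$r$ approximation needs storage $\Omega(r(m+n)/\varepsilon)$ in the worst case. The algorithm of [BWZ16] matches this rate up to an additive term. Such bounds rest on specially chosen hard inputs, so they do not say what is possible for a given spectrum. Candès & Plan [CP11] give minimax bounds for low-rank recovery in which the error comes from measurement noise. Our measurements are exact.

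**1.5.2. Error Bounds for Gaussian Sketches.** The minimum in (1.2) comes from Halko et al. [HMT11]. Epperly & Webber [EW26] obtain sharp worst-case bounds for the randomized SVD and for (1.1), and they study the best test matrices within these algorithms. Dereziński et al. [DLLM20] found that $\mathcal E(k)$ approximates the error of a random projection when the stable rank is large; see also [DR24]. To the best of our knowledge, no previous work shows that a sketching method is optimal on each spectrum among all linear sketches.

## 2. Background

### 2.1. Notation and Conventions

The star denotes the transpose and the dagger the pseudoinverse. The spectral, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$, and $\|\cdot\|_*$. A best rank-$r$ approximation of $M$ is $[\![M]\!]_r$. All projectors are orthogonal. We write $\mathbb E[Z;\mathsf G]$ for the expectation of $Z$ times the indicator of the event $\mathsf G$. The letters $c$ and $C$ denote positive absolute constants.

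### 2.2. Standard Facts

**Fact 2.1** ([DS01]). Let $G$ be an $a\times b$ standard normal matrix with $a\ge b$. Each of the events $\sigma_{\max}(G)\ge\sqrt a+\sqrt b+t$ and $\sigma_{\min}(G)\le\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$. Moreover, $\mathbb P\{\|G\|>6\sqrt a\}\le e^{-8}$, $\mathbb E\|G\|\le2\sqrt a$, and $\mathbb E\|G\|^2\le5a$.

**Fact 2.2.** If $\alpha\|x\|\le\|Hx\|\le\beta\|x\|$ for all $x$, then $\alpha\sigma_j(T)\le\sigma_j(HT)\le\beta\sigma_j(T)$ for all $T$ and $j$.

## 3. A Lower Bound for Every Sketch

### 3.1. The Main Bound

**Theorem 3.1 (Lower Bound).** For every spectrum $\sigma$, every $\kappa\in(0,1)$, and every real $k\ge0$,
$$
\mathrm{OPT}(\sigma,\kappa,km)\ge\frac{\kappa^2}{40}\,\mathcal E(k+1).
$$
If $m\ge4\rho/\kappa^2$, then
$$
\mathrm{OPT}(\sigma,\kappa,km)\ge\big(1-5e^{-\kappa^2m/16}\big)\,\mathcal E(k+1).
$$

The proof appears in Appendix A.

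### 3.2. Intuition

Suppose that $A$ has independent Gaussian columns with lengths near $\sigma_1,\dots,\sigma_n$, placed in random order. A linear sketch captures some fraction $h_j$ of the column with length $\sigma_j$, and these fractions sum to at most $k$. The designer wants to spend this budget on the long columns but does not know where they are. If a long column is captured well, then deleting it forces the sketch to spend a definite amount on each shorter column. The deletion frees at most one unit of budget, which explains the shift from $k$ to $k+1$.

### 3.3. Square Matrices

A square matrix of rank $k$ has about $2km$ degrees of freedom, so Theorem 3.1 can lose a factor of two in size. This matters when the spectrum decays quickly. The next bound charges for both sides of the matrix.

**Proposition 3.2.** Suppose that $n\ge200\rho/\kappa^2$. For each integer $K$ with $1\le K\le\rho/2$,
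$$
\mathrm{OPT}(\sigma,\kappa,d)\ge\frac{K(m+n-2\rho)-d}{2m}\cdot\min_{j\le K}\sigma_j\sigma_{2K+1-j}.
$$

For example, fix $\theta\in(0,1)$ and let $\sigma_j=\theta^j$ for $j\le\rho$, where $\rho\ge2k+2$. As $n\to\infty$, every method of size $k(m+n)$ has squared error at least $(\frac12-o(1))\theta^{2k+3}$. By (1.2), the method (1.1) achieves $O_\theta(k^2\theta^{2k})$ within the same size, so its exponent is optimal.

## 4. Optimality of the Gaussian Sketch

### 4.1. A Matching Upper Bound

**Theorem 4.1 (Gaussian Range Finder).** Let $A$ have spectrum $\sigma$ and right singular vectors $v_j$. Let $Q=\operatorname{orth}(A\Omega)$, where $\Omega$ is standard normal with $k\ge2$ columns. For each $j\le\rho$,
$$
\mathbb E\|(I-QQ^*)Av_j\|^2\le\frac{\sigma_j^2\lambda(k-1)}{\sigma_j^2+\lambda(k-1)}.
$$
In particular, $\mathbb E\|A-QQ^*A\|_{\rm F}^2\le\mathcal E(k-1)$.

The proof appears in Appendix B.

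*Remark (Prior Work).* The definition of $\lambda$ gives $\lambda(k)\le\tau_{j+1}^2/(k-j)$ for all $j<k$. Thus Theorem 4.1 implies the bound of [HMT11] that enters (1.2). Unlike the estimates in [DLLM20], it needs no assumption on the spectrum.

**Corollary 4.2 (Two Extra Columns Suffice).** Let $k\ge0$ be an integer, and suppose that $m\ge4\rho/\kappa^2$. Apply (1.1) with $k+2$ columns in $\Omega$ and $\ell>k+3$ rows in $\Psi$. For every $A\in\mathcal C(\sigma,\kappa)$,
$$
\big(1-5e^{-\kappa^2m/16}\big)\,\mathbb E\|A-\hat A\|_{\rm F}^2\le(1+\kappa)^2\Big(1+\frac{k+2}{\ell-k-3}\Big)\,\mathrm{OPT}(\sigma,\kappa,km).
$$

*Proof.* By the proof of [TYUC17, Thm. 4.3], the expected squared error of (1.1) is at most $1+(k+2)/(\ell-k-3)$ times $\mathbb E\|A-QQ^*A\|_{\rm F}^2$. Theorem 4.1 bounds the latter by $(1+\kappa)^2\mathcal E(k+1)$ on the cell. Apply Theorem 3.1. ∎

Suppose that $k\ge1$ and $m/(nk)\to\infty$. Choose $\ell=\lceil\sqrt{km/n}\,\rceil$ and $\kappa=(n/m)^{1/4}$. Then the sketch has size $(k+2+o(1))m$, and all three factors in the corollary tend to one, uniformly in $\sigma$.

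For example, let $\sigma_j=1/j$ with $n\gg k\gg1$. The best rank-$k$ approximation has squared error about $1/k$, and (1.2) guarantees about $4/k$. The optimal sketching error is asymptotic to $\pi^2/(4k)$.

### 4.2. One Extra Column Does Not Suffice

**Proposition 4.3.** For fixed $n$, $\sigma$, and $\kappa$,
$$
\limsup_{m\to\infty}\mathrm{OPT}(\sigma,\kappa,m)\le2(1+\kappa)^2\sum_{j\ge2}\sigma_j^2 .
$$
In contrast, let $\sigma=(M,1,\dots,1)$ with $n\ge3$, and let $\Omega$ have two columns. Then $\mathbb E\|A-QQ^*A\|_{\rm F}^2\to\infty$ as $M\to\infty$.

So one column's worth of well-chosen measurements can beat two Gaussian columns by an unbounded factor. In this example $\mathcal E(2)\to2(n-2)$, so Theorem 3.1 is nearly attained at $k=1$. The proof is in Appendix B.3.

## 5. Fixed-Rank Approximation

### 5.1. Algorithm and Costs

**Algorithm 1.** *Fixed-rank approximation with size parameter $K\ge2$.*

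1. Draw independent standard normal $\Omega\in\mathbb R^{n\times K}$, $\Psi\in\mathbb R^{K\times m}$, and $\mathcal G\in\mathbb R^{3Km\times mn}$.
2. Store $A\Omega$, $\Psi A$, and $z=\mathcal G\operatorname{vec}(A)$.
3. Form $Q_1=\operatorname{orth}(A\Omega)$ and $Q_2=\operatorname{orth}(A^*\Psi^*)$.
4. Solve $\hat M=\arg\min_M\|\mathcal G\operatorname{vec}(Q_1MQ_2^*)-z\|$.
5. Given a target rank $r$, return $\hat A=Q_1[\![\hat M]\!]_rQ_2^*$.

The sketch has size at most $5Km$, and it does not depend on $r$. The reconstruction takes polynomial time.

*Remark (Prior Work).* Sketches with a range part, a co-range part, and a core part appear in [BWZ16, TYUC19]. There the core part has the form $\Phi A\Xi$. Here it is unstructured, which makes the error in $\hat M$ isotropic and small.

### 5.2. The Optimal Excess Error

Let $1\le r<n$, and assume that $\sigma_r>0$. Define the *cluster* $J=\{j:|\sigma_j-\sigma_r|\le\kappa\sigma_r/8\}$. Let $p$ and $q$ count the indices in $J$ with $j\le r$ and $j>r$, respectively. Set
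$$
\Phi_r(k)=\mathcal E_r(k)+\sigma_r\min\{p,q\}\sqrt{\frac{(p+q)\min\{\lambda(k),\sigma_r^2\}}{m}}.
$$
The first term is the cost of estimating the leading singular vectors. The second is the cost of deciding which directions in the cluster to keep. It vanishes when $\sigma_{r+1}<(1-\kappa/8)\sigma_r$.

**Theorem 5.1 (Upper Bound).** If $A$ has spectrum $\sigma$, then Algorithm 1 satisfies $\mathbb EX_A(\hat A)\le C\kappa^{-1}\Phi_r(K-1)$ for every $\kappa\in(0,1)$.

**Theorem 5.2 (Lower Bound).** There is an absolute constant $C_0$ such that, for all $m\ge n$, $k\ge0$, and $\kappa\in(0,1)$,
$$
\mathrm{OPT}_r(\sigma,\kappa,km)\ge c\,\kappa^2\,\Phi_r\big(C_0(k+1)\big).
$$

Appendix C contains both proofs. Since $\Phi_r$ decreases in $k$, they combine as follows.

**Corollary 5.3 (One Algorithm for Every Spectrum).** Given $d$, run Algorithm 1 with $K=\lceil C_0(d/m+1)\rceil+1$, so that its size is $O(d+m)$. For every matrix $A$, every $r<n$ with $\sigma_r(A)>0$, and every $\kappa\in(0,1)$,
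$$
\mathbb EX_A(\hat A)\le C\kappa^{-3}\,\mathrm{OPT}_r(\sigma(A),\kappa,d).
$$

*Remark (Prior Work).* The excess error allowed by [TYUC17, Cor. 6.4] is of order $\tau_{r+1}$ times the norm of the initial error. When there is a gap, $\Phi_r(k)\le r\lambda(k)$, which is only $r/k$ times the *squared* initial error. For all spectra and $2r\le k\le m$, the bounds $\lambda(k)\le2\tau_{r+1}^2/k$ and $q\sigma_r^2\le2\tau_{r+1}^2$ give $\Phi_r(k)\le C(r/k)\tau_{r+1}^2$. This is the worst-case rate of [CW09, BWZ16].

## Appendix A. Analysis of the Lower Bounds

To bound a benchmark from below, we draw $A$ at random and bound the expected loss on an event where $A$ lies in the cell. Giving the method extra information can only lower this loss.

### A.1. How a Sketch Divides Its Budget

Let $P$ be a uniformly random $n\times n$ permutation matrix. For a matrix $Z$ with columns $z_j$, write $\mathcal L(ZP)=\sum_jS_jz_j$. The random $d\times m$ matrices $S_1,\dots,S_n$ are exchangeable.

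Fix weights $s_1\ge\dots\ge s_n\ge0$. Let $H$ be the projector onto the row space of $[\,s_1S_1\ \cdots\ s_nS_n\,]$, with $m\times m$ blocks $H_{ij}$. Put $h_j=m^{-1}\mathbb E\operatorname{tr}H_{jj}$.

**Lemma A.1.** Suppose that $d\le km$ and $\lambda:=\lambda_s(k+1)>0$. Let $a_j=s_j^2/(s_j^2+\lambda)$. Then $\sum_{j\le r}h_j\le\sum_{j\le r}a_j$ for every $r$.

*Proof.* For $\eta>0$, replace $h_j$ by
$$
\frac{s_j^2}{m}\,\mathbb E\operatorname{tr}\Big[S_j^*\Big(\eta I+\sum_ls_l^2S_lS_l^*\Big)^{-1}S_j\Big].
$$
These numbers converge to the original ones as $\eta\to0$, so it suffices to treat them. They lie in $[0,1]$ and sum to at most $k$.

Let $h_j^{(i)}$ be the same quantity after $s_i$ is set to zero. The inverse is operator decreasing, so $h_j^{(i)}\ge h_j$ for $j\ne i$. We still have $\sum_{j\ne i}h_j^{(i)}\le k$.

Fix $i<j$ with $s_j>0$. Let $t$ be a uniformly random eigenvalue of $S_i^*(\eta I+\sum_{l\ne i,j}s_l^2S_lS_l^*)^{-1}S_i$. By exchangeability, its law is unchanged if we replace $S_i$ by $S_j$. The Woodbury identity gives
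$$
h_i^{(j)}=\mathbb E\frac{s_i^2t}{1+s_i^2t},\qquad h_j^{(i)}=\mathbb E\frac{s_j^2t}{1+s_j^2t}.
$$
Put $\beta=s_j^2/s_i^2\le1$. The function $\varphi(u)=\beta u/(1-u+\beta u)$ is increasing and convex on $[0,1]$. It maps the first integrand to the second, and $\varphi(a_i)=a_j$. Jensen's inequality yields $h_j^{(i)}\ge\varphi(h_i^{(j)})\ge\varphi(h_i)$. Therefore,
$$
h_i>a_i\quad\Longrightarrow\quad h_j^{(i)}\ge a_j\ \text{ for all }j>i.\tag{A.1}
$$
This implication is trivial when $s_j=0$.

Now use induction on $r$. If $h_r\le a_r$, the claim for $r$ follows from the claim for $r-1$. Otherwise, (A.1) gives
$$
k\ge\sum_{j\ne r}h_j^{(r)}\ge\sum_{j<r}h_j+\sum_{j>r}a_j .
$$
Add $1\ge h_r$, and use $\sum_ja_j=k+1$. ∎

### A.2. Estimating a Gaussian Matrix

We first show that discarding a rare event has little effect on the error.

**Lemma A.2.** Let $\xi$ be a centered Gaussian vector that is independent of a $\sigma$-field $\mathcal F$. Let $b$ be $\mathcal F$-measurable, and let $\mathbb P(\mathsf G)\ge1-\delta$. Then $\mathbb E[\|\xi-b\|^2;\mathsf G]\ge(1-3\sqrt\delta)\,\mathbb E\|\xi\|^2$.

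*Proof.* Put $v=\mathbb E\|\xi\|^2$. Condition on $\mathcal F$, and let $\delta'=\mathbb P(\mathsf G^c\mid\mathcal F)$. If $\delta'\le1/9$, minimizing over $b$ gives the lower bound
$$
v-\mathbb E[\|\xi\|^2;\mathsf G^c]-\frac{\|\mathbb E[\xi;\mathsf G^c]\|^2}{1-\delta'}\ \ge\ v\Big(1-\sqrt{3\delta'}-\frac{\delta'}{1-\delta'}\Big)\ \ge\ v(1-3\sqrt{\delta'}).
$$
We have used Cauchy–Schwarz and $\mathbb E\|\xi\|^4\le3v^2$. For $\delta'>1/9$, the final bound is trivial. Average, noting that $\mathbb E\sqrt{\delta'}\le\sqrt\delta$. ∎

Let $G$ be an $m\times n$ standard normal matrix, and set $N=G\operatorname{diag}(s_j)/\sqrt m$. Let $\Pi_0$ project onto the first $r$ coordinates of $\mathbb R^n$.

**Lemma A.3.** Let $A=(A_0+N)P$, where $A_0$, $G$, $P$, and the method are independent. Let $\mathsf G$ be an event, determined by $G$, with probability at least $1-\delta\ge8/9$. Under the hypotheses of Lemma A.1, every estimate $Z$ computed from $(\mathcal L,\mathcal L(A),A_0,P)$ satisfies
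$$
\mathbb E\big[\|N\Pi_0-Z\|_{\rm F}^2;\mathsf G\big]\ge(1-3\sqrt\delta)\sum_{j\le r}s_j^2(1-a_j).
$$

*Proof.* Condition on $A_0$, $P$, and the randomness of the method. The sketch is then a function of $H\operatorname{vec}(G)$, which is independent of $(I-H)\operatorname{vec}(G)$. The part of $N\Pi_0$ that comes from the latter vector has total variance $\sum_{j\le r}s_j^2(1-m^{-1}\operatorname{tr}H_{jj})$. Apply Lemma A.2 and average to obtain the bound with $h_j$ in place of $a_j$. Since $s_j^2$ decreases, Lemma A.1 and summation by parts give $\sum_{j\le r}s_j^2(a_j-h_j)\ge0$. ∎

### A.3. Proof of Theorem 3.1

We may assume that $\lambda(k+1)>0$. We use Lemma A.3 with $r=n$ and $Z=\hat AP^*-A_0$. The numbers $a_j$ do not change when the weights are rescaled.

For the first bound, let $A_0$ be the $m\times n$ diagonal matrix with entries $\sigma_j$. Take $s_j=\kappa\sigma_j/6$ and $\mathsf G=\{\|G\|\le6\sqrt m\}$. On this event, Fact 2.2 places $A$ in the cell. The resulting constant is $(1-3e^{-4})\kappa^2/36\ge\kappa^2/40$.

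For the second bound, take $A_0=0$ and $s_j=\sigma_j$. Let $\mathsf G$ be the event that the first $\rho$ columns of $G/\sqrt m$ have all singular values in $[1-\kappa,1+\kappa]$. Fact 2.1 gives $\delta=2e^{-\kappa^2m/8}$, so $3\sqrt\delta\le5e^{-\kappa^2m/16}$. If $\delta>1/9$, the claim is trivial. ∎

### A.4. Proof of Proposition 3.2

For $j\le K$, put $j'=2K+1-j$. Define $D_0=\operatorname{diag}(\sigma_j-\sigma_{j'})$ and $D_1=\operatorname{diag}(\sqrt{\sigma_j\sigma_{j'}})$. Let $F_1\in\mathbb R^{(m-\rho)\times K}$ and $F_2\in\mathbb R^{(n-\rho)\times K}$ have independent centered normal entries with variances $1/(m-\rho)$ and $1/(n-\rho)$. Consider
$$
\begin{bmatrix}D_0&D_1F_2^*\\F_1D_1&0\end{bmatrix}
=\begin{bmatrix}I&0\\0&F_1\end{bmatrix}\begin{bmatrix}D_0&D_1\\D_1&0\end{bmatrix}\begin{bmatrix}I&0\\0&F_2\end{bmatrix}^* .
$$
The middle factor has eigenvalues $\sigma_j$ and $-\sigma_{j'}$. Let $A$ be the direct sum of this matrix and $\operatorname{diag}(\sigma_{2K+1},\dots,\sigma_\rho)$, padded with zeros.

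By Fact 2.1, the singular values of $F_1$ and $F_2$ lie within $\kappa/3$ of one, except with probability at most $4e^{-\kappa^2(n-\rho)/72}\le1/36$. When they do, $A$ lies in the cell.

The matrix $A$ has $K(m+n-2\rho)$ independent Gaussian entries, each with variance at least $v=m^{-1}\min_j\sigma_j\sigma_{j'}$. After conditioning on $d$ linear measurements, their total variance is at least $(K(m+n-2\rho)-d)v$. Lemma A.2 retains half of it. ∎

## Appendix B. Analysis of the Gaussian Sketch

### B.1. An Inequality for One Test Vector

**Lemma B.1.** Let $k\ge2$ and $L\ge1$, and let $x,w_1,\dots,w_L>0$. For independent standard normal $g\in\mathbb R^k$ and $\xi\in\mathbb R^L$, define
$$
W=x\|g\|^2+\sum_jw_j\xi_j^2,\qquad h=\mathbb E\frac{x\|g\|^2}{W},\qquad h_j=\mathbb E\frac{w_j\xi_j^2}{W}.
$$
Put $\Lambda=\big[x(1-h)+\sum_jw_j(1-h_j)\big]/(k-1)$. Then $x(1-h)\le x\Lambda/(x+\Lambda)$.

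*Proof.* Let $Z=\mathbb EW^{-1}$, which is finite because $k+L\ge3$. Fix $j$. Let $T$ be a positive random variable with $\mathbb P\{T>t\}=\mathbb E\exp(-t(W-w_j\xi_j^2)/2)$. The formula $W^{-1}=\frac12\int_0^\infty e^{-tW/2}\,dt$ gives
$$
h_j=\int_0^\infty\frac{w_j\,\mathbb P\{T>t\}}{2(1+tw_j)^{3/2}}\,dt=1-\mathbb E(1+Tw_j)^{-1/2},
$$
$$
w_jZ=\int_0^\infty\frac{w_j\,\mathbb P\{T>t\}}{2(1+tw_j)^{1/2}}\,dt=\mathbb E(1+Tw_j)^{1/2}-1.
$$
By Cauchy–Schwarz, $(1-h_j)(1+w_jZ)\ge1$. Equivalently,
$$
h_j\le Zw_j(1-h_j).\tag{B.1}
$$
Since $h+\sum_jh_j=1$, summing gives $1-h\le Z\sum_jw_j(1-h_j)$.

The length and direction of $(g,\xi)$ are independent, and $\mathbb E\|(g,\xi)\|^{-2}=1/(k+L-2)$. Hence
$$
\frac hx+\sum_j\frac{h_j}{w_j}=\mathbb E\frac{\|(g,\xi)\|^2}{W}=(k+L-2)Z.
$$
By (B.1), the sum over $j$ is at most $Z(L-1+h)$. Thus $h\ge xZ(k-1-h)$. Combining the two estimates,
$$
x(1-h)(k-1-h)\le h\sum_jw_j(1-h_j).
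$$
Add $hx(1-h)$ to both sides and divide by $k-1$ to reach $x(1-h)\le h\Lambda$. This rearranges to the claim. ∎

### B.2. Proof of Theorem 4.1

If $\rho\le k$, the error vanishes almost surely. Otherwise, rotational invariance lets us take $A=\operatorname{diag}(\sigma_1,\dots,\sigma_\rho)$. Let $\epsilon_i$ be the expected squared norm of column $i$ of $(I-QQ^*)A$.

Fix $i$, and let $g\in\mathbb R^k$ be row $i$ of $\Omega$. Multiply $\Omega$ on the right by an orthogonal matrix, depending only on $g$, that sends this row to $(\|g\|,0,\dots,0)$. The range of $A\Omega$ is unchanged, and the other rows remain standard normal and independent of $g$. Write the result as $[\,\omega\ \ \Omega'\,]$, and condition on $\Omega'$.

Let $B$ be the residual of $A$ after projecting out the range of $A\Omega'$. This range is orthogonal to the $i$th coordinate vector. So $B^*B$ is the direct sum of $x=\sigma_i^2$ and a positive-semidefinite matrix with $L=\rho-k$ positive eigenvalues $w_j$. The final residual has Gram matrix
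$$
B^*B-\frac{B^*B\,\omega\omega^*B^*B}{\omega^*B^*B\,\omega}.
$$
In the notation of Lemma B.1, its $(i,i)$ entry has conditional mean $x(1-h)$, and its trace has conditional mean $(k-1)\Lambda$.

Apply the lemma and average over $\Omega'$. The map $\Lambda\mapsto x\Lambda/(x+\Lambda)$ is concave, so
$$
\epsilon_i\le\frac{\sigma_i^2\bar\Lambda}{\sigma_i^2+\bar\Lambda},\qquad\text{where}\quad\bar\Lambda=\frac{1}{k-1}\sum_j\epsilon_j>0 .
$$
Sum over $i$ and divide by $\bar\Lambda$ to get $k-1\le\sum_i\sigma_i^2/(\sigma_i^2+\bar\Lambda)$. Hence $\bar\Lambda\le\lambda(k-1)$. Substitute this bound into the last display. ∎

### B.3. Proof of Proposition 4.3

We use the classical Hurwitz–Radon construction, which also underlies orthogonal space–time codes [TJC99]. Whenever $2^n$ divides $m'$, there are real symmetric orthogonal $m'\times m'$ matrices $\Gamma_1,\dots,\Gamma_n$ that anticommute. For each unit vector $v$, the matrix $\Gamma(v)=\sum_jv_j\Gamma_j$ satisfies $\Gamma(v)^2=I$. Also, $\operatorname{tr}\Gamma_i\Gamma_j=0$ for $i\ne j$.

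Let $\ell=\lceil\sqrt m\,\rceil$, and let $m'$ be the largest multiple of $2^n$ with $m'+\ell n\le m$. Draw a standard normal $\Psi\in\mathbb R^{\ell\times m}$ and a Haar-distributed $O\in\mathbb R^{m'\times m}$ with orthonormal rows. Store $\Psi A$ and $y=\sum_j\Gamma_jOAe_j$. Let $v$ be the top right singular vector of $\Psi A$, and return $\hat A=O^*\Gamma(v)\,y\,v^*$.

Put $B=A(I-vv^*)$, so that $y=\Gamma(v)OAv+\sum_j\Gamma_jOBe_j$. By orthogonality,
$$
\|A-\hat A\|_{\rm F}^2=\|B\|_{\rm F}^2+\|(I-O^*O)Av\|^2+\Big\|\sum_j\Gamma_jOBe_j\Big\|^2 .
$$
Average over $O$. The second term is at most $(1-m'/m)\|A\|^2$, which tends to zero. The third equals $(m'/m)\|B\|_{\rm F}^2$, because the cross terms are multiples of $\operatorname{tr}\Gamma_i\Gamma_j$.

Let $U$ hold the left singular vectors of $A$. The optimality of $v$ for $\Psi A$ gives $\|B\|_{\rm F}\le\operatorname{cond}(\Psi U)\,\tau_2(A)$. The condition number tends to one in probability, and $\|B\|_{\rm F}\le\|A\|_{\rm F}$. The first claim follows.

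For the second claim, use Appendix B.2 with $k=2$ and $i=1$. All $w_j$ equal one, so
$$
\epsilon_1=\mathbb E\frac{M^2\|\xi\|^2}{M^2\|g\|^2+\|\xi\|^2}\ \uparrow\ (n-2)\,\mathbb E\|g\|^{-2}=\infty.\qquad∎
$$

## Appendix C. Analysis of Fixed-Rank Approximation

### C.1. A Deterministic Perturbation Bound

Let $A$ have singular triples $(\sigma_i,u_i,v_i)$. Choose $\mu>0$ in $[\sigma_{r+1},\sigma_r]$ and $\omega\in(0,1/2]$. Let $J=\{i:|\sigma_i-\mu|\le\omega\mu\}$. Define $p$ and $q$ as in Section 5.2, and put $b=\min\{p,q\}$. The matrices $U_J$ and $V_J$ hold the singular vectors indexed by $J$.

Given $B$ of rank at most $r$, choose a rank-$r$ projector $\Pi$ with $B\Pi=B$. Let $\Pi_A$ project onto $v_1,\dots,v_r$. Put $\Delta=\Pi-\Pi_A$ and $\delta_i=\|\Delta v_i\|^2=|v_i^*\Delta v_i|$. Then $\sum_{i\le r}\delta_i=\sum_{i>r}\delta_i=\frac12\|\Delta\|_{\rm F}^2\le r$. The Pythagorean theorem now gives
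$$
X_A(B)=\|A\Pi-B\|_{\rm F}^2+\sum_i|\sigma_i^2-\mu^2|\,\delta_i.\tag{C.1}
$$
This way of centering the excess error is due to Reiß & Wahl [RW20]. For $i\notin J$, we have $|\sigma_i^2-\mu^2|\ge\frac\omega2\max\{\sigma_i,\mu\}^2$. Therefore,
$$
\sum_{i\notin J}\max\{\sigma_i,\mu\}^2\,\delta_i\le\frac{2X_A(B)}{\omega}.\tag{C.2}
$$

**Lemma C.1.** For every matrix $E$,
$$
2\langle E,B-[\![A]\!]_r\rangle\le\tfrac12X_A(B)+200\,\omega^{-1}r\|E\|^2+6\mu b\,\|U_J^*EV_J\| .
$$

*Proof.* Let $Y^2=2X_A(B)/\omega$, $P_J=V_JV_J^*$, and $\delta=\sum_{i\notin J}\delta_i$. Decompose
$$
B-[\![A]\!]_r=(B-A\Pi)+A(I-P_J)\Delta+AP_J\Delta(I-P_J)+AP_J\Delta P_J .
$$
The first three terms have rank at most $2r$. By (C.1) and (C.2), their Frobenius norms are at most $Y$, $Y$, and $\frac32Y$.

The inner product of $E$ with the last term is at most $\frac32\mu\|U_J^*EV_J\|\,\|V_J^*\Delta V_J\|_*$. The matrix $V_J^*\Delta V_J$ has trace of modulus at most $\delta$, because $\operatorname{tr}\Delta=0$. It is a difference of two positive-semidefinite matrices, one of which has trace $p$. By passing to $I-\Pi$ and $I-\Pi_A$, we may replace $p$ by $q$. So its nuclear norm is at most $2b+\delta$. Also, $\mu\delta\le\mu\sqrt{2r\delta}\le\sqrt{2r}\,Y$. Altogether,
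$$
\langle E,B-[\![A]\!]_r\rangle\le5\sqrt{2r}\,Y\|E\|+3\mu b\,\|U_J^*EV_J\| .
$$
The AM–GM inequality completes the proof. ∎

### C.2. Proof of Theorem 5.1

Write $\lambda$, $\mathcal E$, and $\mathcal E_r$ for their values at $K-1$. Take $\mu=\sigma_r$ and $\omega=\kappa/8$.

**The subspaces.** Let $B_0=Q_1Q_1^*[\![A]\!]_rQ_2Q_2^*$. By sign symmetry, $\mathbb EQ_1Q_1^*=\sum_ih_iu_iu_i^*$ and $\mathbb EQ_2Q_2^*=\sum_ih_iv_iv_i^*$, with the same numbers $h_i$. Theorem 4.1 says that $\sigma_i^2(1-h_i)\le\sigma_i^2\lambda/(\sigma_i^2+\lambda)$. Since $\|B_0\|_{\rm F}^2=\langle[\![A]\!]_r,B_0\rangle$ and the two projectors are independent,
$$
\mathbb EX_A(B_0)=\sum_{i\le r}\sigma_i^2(1-h_i^2)\le2\mathcal E_r .
$$
Let $M=Q_1^*AQ_2$ and $R=A-Q_1MQ_2^*$. The same computation with $r=n$ gives $\mathbb E\|R\|_{\rm F}^2\le2\mathcal E=2(K-1)\lambda$.

**The core.** Condition on $Q_1$ and $Q_2$. The matrix $M$ has $L\le Km$ entries, and $R$ is orthogonal to every matrix of the form $Q_1M'Q_2^*$. Hence $\operatorname{vec}(\hat M-M)=\|R\|_{\rm F}\,G_1^\dagger g$, where $G_1\in\mathbb R^{3Km\times L}$ and $g\in\mathbb R^{3Km}$ are independent and standard normal.

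This vector has a multivariate $t$ distribution. So we may write $\hat M-M=\nu\Gamma$, where $\Gamma$ is standard normal and $\nu^2=\|R\|_{\rm F}^2/\chi^2_{3Km-L+1}$ is independent of $\Gamma$. In particular, $\mathbb E\nu^2\le2\mathcal E/(2Km-1)\le\lambda/m$.

Set $E=\nu Q_1\Gamma Q_2^*$. The terms of the sum $\mathcal E$ decrease, so $r\mathcal E/n\le\mathcal E_r$. Fact 2.1 gives
$$
r\,\mathbb E\|E\|^2\le\frac{5rK\lambda}{m}\le\frac{10\,r\mathcal E}{n}\le10\,\mathcal E_r,\qquad
\mathbb E\|U_J^*EV_J\|\le2\sqrt{\frac{(p+q)\lambda}{m}} .\tag{C.3}
$$

**The truncation.** The optimality of $[\![\hat M]\!]_r$ gives $\|A+E-\hat A\|_{\rm F}\le\|A+E-B_0\|_{\rm F}$. That is,
$$
X_A(\hat A)\le X_A(B_0)+2\langle E,\hat A-[\![A]\!]_r\rangle+2\langle E,[\![A]\!]_r-B_0\rangle .
$$
The last term has mean zero. Lemma C.1 and (C.3) yield
$$
\mathbb EX_A(\hat A)\le C\omega^{-1}\mathcal E_r+12\mu b\,\mathbb E\|U_J^*EV_J\| .
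$$
If $\lambda\le\mu^2$, the second bound in (C.3) completes the proof. If $\lambda>\mu^2$, then $r\mu^2\le2\mathcal E_r$, and so $2\mu b\,\mathbb E\|E\|\le r\mu^2+r\,\mathbb E\|E\|^2\le12\,\mathcal E_r$. ∎

### C.3. Proof of Theorem 5.2

#### C.3.1. The Random Input

Let $\varepsilon\in(0,1/2]$ be an absolute constant, to be fixed in C.3.3, and let $C_0=1/\varepsilon$. Write $\lambda$ and $\mathcal E_r$ for their values at $(k+1)/\varepsilon$. We may assume that $\lambda>0$. Set
$$
\omega=\frac\kappa8,\quad\gamma=\frac{\omega\sqrt\varepsilon}{1000},\quad \bar s=\frac{\gamma\sqrt\lambda}{2},\quad s_j=\min\{\gamma\sigma_j,\bar s\},\quad D=\operatorname{diag}(s_j),\quad S^2=\sum_{j\le r}s_j^2 .
$$
Then $S^2\ge\gamma^2\mathcal E_r/4$.

Since $s_j^2/\bar s^2\ge\sigma_j^2/(\sigma_j^2+\lambda)$, we have $\sum_js_j^2\ge\bar s^2(k+1)/\varepsilon$. Hence more than $k+1$ weights are positive, and $\lambda'=\lambda_s(k+1)>0$. Also, $k+1\ge\sum_js_j^2/(\bar s^2+\lambda')$. So the numbers in Lemma A.1 satisfy
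$$
a_j\le\frac{\bar s^2}{\bar s^2+\lambda'}\le\varepsilon.\tag{C.4}
$$

The input is $A=(UT+N)P$. Here $N=GD/\sqrt m$ and $P$ are as in Appendix A, and $U\in\mathbb R^{m\times n}$ is Haar-distributed with orthonormal columns. We make two choices of the positive-semidefinite matrix $T$. In both, its $j$th eigenvalue is within $3\omega\sigma_j$ of $\sigma_j$, and $D=DT^\dagger T$ with $\|DT^\dagger\|\le\gamma$.

On the event $\mathsf G=\{\|G\|\le6\sqrt m\}$, we have
$$
UT+N=(U+F)T,\qquad F=NT^\dagger,\qquad\|F\|\le6\gamma .
$$
By Fact 2.2, $A$ then lies in the cell. We reveal $U$ and $P$ to the method. From here on, we write $A$ and $\hat A$ for $AP^*$ and $\hat AP^*$. Let $\Pi$ be a rank-$r$ projector with $\hat A\Pi=\hat A$, and abbreviate $X=X_A(\hat A)$.

#### C.3.2. The First Term

Take $T=\operatorname{diag}(t_j)$, where $t_j=(1+\omega)\sigma_j$ for $j\le r$ and $t_j=\sigma_j$ otherwise. We show that a small excess error would let us estimate $N\Pi_0$. Work on the event $\mathsf G$.

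The first step is a relative perturbation bound in the manner of [Li98]. Write $A^*A=T(I+F')T$, where $\|F'\|\le13\gamma$. Let $\tilde V$ hold the last $n-r$ right singular vectors of $A$, and let $\Lambda$ hold their squared singular values. Then
$$
\|\Lambda\|\le(1+6\gamma)^2t_{r+1}^2\le\frac{t_r^2}{1+\omega},\qquad\|T\tilde V\|\le\frac{\|A\tilde V\|}{1-6\gamma}\le t_r .
$$
A subscript $1$ denotes the first $r$ rows, and $T_0=\operatorname{diag}(t_1,\dots,t_r)$. The equation $A^*A\tilde V=\tilde V\Lambda$ gives $\tilde V_1=T_0^{-2}\tilde V_1\Lambda-T_0^{-1}(F'T\tilde V)_1$. Thus $\|\tilde V_1\|\le\|\tilde V_1\|/(1+\omega)+13\gamma$, and
$$
\vartheta:=\|\Pi_A-\Pi_0\|=\|\tilde V_1\|\le15\gamma/\omega\le0.015 .
$$
Each row of $\Pi_A-\Pi_0$ has squared norm at most $\vartheta^2$. The last $n-r$ rows have the same total squared norm as the first $r$. Since the $s_j$ decrease, $\|D(\Pi_A-\Pi_0)\|_{\rm F}^2\le2\vartheta^2S^2$. Therefore, $\|N(\Pi_A-\Pi_0)\|_{\rm F}\le0.13\,S$.

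Next, $\sigma_r(A)\ge\sigma_{r+1}(A)(1+\omega)/(1+13\gamma)$. Apply (C.2) to $A$ with center $\sigma_r(A)/(1+\omega/3)$ and width $\omega/4$, for which the cluster is empty. We obtain $\|A(\Pi-\Pi_A)\|_{\rm F}^2\le8X/\omega$. Hence
$$
\|N(\Pi-\Pi_A)\|_{\rm F}\le7\gamma\,\|A(\Pi-\Pi_A)\|_{\rm F}\le\sqrt X .
$$

The estimate $Z=\hat A-UT\Pi$ satisfies $N\Pi_0-Z=(A\Pi-\hat A)+N(\Pi_0-\Pi)$. With (C.1), the bounds above give
$$
\|N\Pi_0-Z\|_{\rm F}^2\le(2\sqrt X+0.13\,S)^2\le8X+0.04\,S^2 .
$$
By Lemma A.3 and (C.4), the expectation of the left side on $\mathsf G$ is at least $0.47\,S^2$. We conclude that
$$
\mathrm{OPT}_r\ge S^2/20\ge\gamma^2\mathcal E_r/80.\tag{C.5}
$$

#### C.3.3. The Cluster Term

Put $\mu=\sigma_r$. If $\lambda>\mu^2$, the cluster term in $\Phi_r$ is at most $r\mu^2\le2\mathcal E_r$, so (C.5) suffices. Assume that $\lambda\le\mu^2$ and $b=\min\{p,q\}\ge1$.

In this case $s_j=\bar s$ for all $j\le\max J$. Hence $S^2=r\bar s^2$. Exchangeability, Lemma A.1, and (C.4) give $h_j=h_1\le\varepsilon$ for $j\in J$.

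Let $\Theta$ be a Haar-distributed rank-$b$ projector on the coordinates $J$. It is not revealed to the method. Off $J$, let $T$ be diagonal with entries $\sigma_j$. On $J$, let
$$
T_{JJ}=\mu I\pm g\Theta,\qquad g=\bar s\sqrt{\frac{2|J|}{\varepsilon m}}\le\omega\mu,
$$
with the plus sign exactly when $p\le q$.

**The sketch says little about $\Theta$.** Given $(U,P,\mathcal L,\Theta)$, the sketch is Gaussian. Its Kullback–Leibler divergence from the law obtained with $g=0$ is
$$
\frac{mg^2}{2\bar s^2}\,\|H\operatorname{vec}(U\Theta)\|^2 .
$$
The average of this quantity bounds the mutual information $\mathcal I$ between $\Theta$ and the data. The vector $\operatorname{vec}(U\Theta)$ has second-moment matrix $m^{-1}(\mathbb E\Theta)\otimes I_m$, and $\mathbb E\Theta$ is $b/|J|$ times the identity on $J$. Therefore,
$$
\mathcal I\le\frac{mg^2}{2\bar s^2}\cdot\frac{b}{|J|}\sum_{j\in J}h_j\le b|J| .
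$$

For $b\le|J|/2$, covering the rank-$b$ projectors by Frobenius balls of radius $t\sqrt b$ requires at least $(c/t)^{b(|J|-b)}$ balls; this is Szarek's estimate [Paj98]. Passing to a packing and using Haar invariance, we find an absolute constant $c_0>0$ for which every ball of radius $\sqrt{c_0b}$ has probability at most $e^{-4b|J|}$. Fano's inequality [DW13] then shows that every estimate $\hat\Theta$ satisfies
$$
\mathbb P\{\|\hat\Theta-\Theta\|_{\rm F}^2\le c_0b\}\le\frac{\mathcal I+\log2}{4b|J|}\le0.35.\tag{C.6}
$$

**A poor estimate of $\Theta$ forces a large excess error.** The projector $\Pi_{UT}$ equals a known matrix plus or minus $\Theta$, so $\Pi$ provides an estimate of $\Theta$. Apply (C.1) to the matrix $UT$. The weights $|\sigma_i^2(UT)-\mu^2|$ are at least $\mu g$ for all $i\le r$ (plus sign) or for all $i>r$ (minus sign). By (C.6), with probability at least $0.65$,
$$
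X_{UT}(\hat A)\ge\tfrac12\mu g\,\|\Pi-\Pi_{UT}\|_{\rm F}^2\ge\tfrac12c_0\mu gb .
$$

The cluster of $UT$ is $J$, with the same $p$ and $q$. Lemma C.1 gives
$$
X\ge X_{UT}(\hat A)-2\langle N,\hat A-[\![UT]\!]_r\rangle\ge\tfrac12X_{UT}(\hat A)-200\,\omega^{-1}r\|N\|^2-6\mu b\,\|U_J^*N_J\| .
$$
Here $U_J$ and $N_J$ consist of the columns indexed by $J$. Except with probability $2e^{-8}$, the event $\mathsf G$ holds, so that $\|N\|\le6\bar s$, and also $\|U_J^*N_J\|\le6\bar s\sqrt{|J|/m}$.

Fix $\varepsilon$ so that $c_0\sqrt{2/\varepsilon}\ge152$. With probability at least $1/2$, the input lies in the cell and
$$
X\ge2\mu b\,\bar s\sqrt{|J|/m}-7200\,\omega^{-1}S^2 .
$$
Since $X\ge0$ always, $\mathrm{OPT}_r\ge\mu b\,\bar s\sqrt{|J|/m}-3600\,\omega^{-1}S^2$. By (C.5), $S^2\le20\,\mathrm{OPT}_r$. It follows that
$$
\mathrm{OPT}_r\ge c\,\omega\gamma\,\mu b\sqrt{|J|\lambda/m}.
$$
Both $\omega$ and $\gamma$ are constant multiples of $\kappa$. Average this bound with (C.5) to complete the proof. ∎
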